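# A RANDOMIZED ALGORITHM FOR GLOBAL OPTIMAL CONTROL OF SEMILINEAR EVOLUTION EQUATIONS WITH ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fixed-time optimal control problems with control constraints for semilinear evolution equations in a Hilbert space. Baker's adaptive precision algorithms produce controls that satisfy a first-order necessary condition in the limit. We ask how many solves of the state and adjoint equations are needed to find a global minimizer instead.

Suppose that the terminal cost and the nonlinearity are analytic in the state near the reachable set, and that the control enters through a finite or absolutely summable family of channels. We show that, for every $\gamma>0$ and all small $\varepsilon$, at most $\varepsilon^{-2-\gamma}$ solves determine a globally $\varepsilon$-optimal control with probability at least $1-\varepsilon$. The semigroup need only be strongly continuous, no convexity is assumed, and the count does not depend on the time grid. The solves use random pulse inputs that need not be admissible controls. The arithmetic that follows them is in general exponential in the size of the grid.

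We then show, for a vibrating string, that no algorithm using values and gradients of the terminal cost can lower the exponent 2. If analyticity is replaced by bounds on finitely many derivatives, such algorithms need a number of solves that is exponential in a power of $1/\varepsilon$.

# CHAPTER 1
# INTRODUCTION

## 1.1 BACKGROUND

Many problems in the control of vibration and diffusion consist of minimizing a function of the final state of the system

$$\frac{d}{dt}x(t)=Ax(t)+F(x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U. \tag{1.1.1}$$

A numerical method usually learns about such a problem by choosing an input, integrating (1.1.1) forward, and integrating the adjoint equation backward. This yields the cost and its gradient. We call the operation a *solve*.

Baker [Bak.1] gave algorithms for this problem that refine the discretization as they proceed. His Theorem 6.3.8 states that some accumulation point of the iterates, in the sense of relaxed controls, is stationary. His Theorems 6.3.10 and 6.3.13 extend the conclusion to all accumulation points, by assuming a geometric discretization rate or by filtering the sequence. A stationary control can be far from optimal, and these theorems do not bound the number of solves. We address both points.

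## 1.2 EARLIER ALGORITHMS

The relevant work falls into three groups.

**LOCAL METHODS:**

Baker's algorithms combine the adaptive precision scheme of Klessig and Polak [Kle.1] with the relaxed control analysis of Williamson and Polak [Wil.1]. The theory was developed further in [Bak.2, Pol.1]. Methods that minimize the Hamiltonian have limits satisfying the Maximum Principle; see, for example, [Hal.1]. A recent monotone descent method for evolution equations appears in [Che.1]. None of these guarantees global optimality for nonconvex problems.

**GLOBAL METHODS:**

Moment relaxations [Las.1] give convergent lower bounds for polynomial systems. For certain elliptic problems, a stationary point is globally optimal when its adjoint state is small [Ahm.1]. The work closest in purpose to ours is that of Houska and Chachuat [Hou.1] on complete search in Hilbert space. Under regularity conditions on the cost and the feasible set, they obtain run-time bounds that are independent of the number of variables. Those bounds grow faster than any power of $1/\varepsilon$.

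One can also approximate the whole cost functional and minimize the approximation. Algebraic rates are known for holomorphic functions of infinitely many variables whose weights are $p$-summable for some $p<1$ [Coh.1, Adc.1]. The $N$ values of a step control have equal weights of order $1/N$, so those estimates are not uniform in $N$. We know of no earlier polynomial bound on the number of solves needed to solve the present class of problems globally.

**SAMPLING:**

Our proofs borrow several ideas. Random impulse trains have long been used to identify Volterra kernels [Kra.1]. Dense multilinear optimization problems can be approximated from samples whose size is independent of the dimension [Fri.1, Alo.1].

Combining robust estimates of means with chaining is an idea of Bartl and Mendelson [Bar.1]. They assume that the relevant metric is known up to a constant and that a moment equivalence holds. Neither is available here, so we prove a version that learns the metric from half of the sample.

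The first lower bound uses the planted tensor model of [Mon.1], in the way that planted matrices are used in [Sim.1]. The second adapts the classical hidden bump argument [Nem.1].

## 1.3 SUMMARY AND CONTRIBUTIONS

**Chapter 2:** We state the problem and the analyticity assumption, and extend the cost to complex inputs.

**Chapter 3:** Under that assumption, we express the gradient at admissible step controls as an approximate weighted average of gradients at random pulse inputs. We deduce that $\varepsilon^{-2-\gamma}$ solves recover the cost to within $\varepsilon$, with high probability, on any finite set of step controls, however large.

**Chapter 4:** We obtain the main result, Theorem 4.1.1, on global optimization with analytic data, and extend it to analytic terminal constraints. We then place the method inside an adaptive discretization algorithm. Under Baker's hypotheses alone, all accumulation points of that algorithm are global minimizers. This qualitative statement is elementary; the contribution is the count of solves.

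**Chapter 5:** We prove that, in the worst case, the exponent 2 is optimal and finite smoothness permits no polynomial bound.

Throughout, we count solves only. We do not bound the cost of one solve, and we do not claim polynomial running time. Free-time problems and state-space constraints are not treated.

# CHAPTER 2
# ABSTRACT FORMULATION

## 2.1 PROBLEM STATEMENT

Let $X$ be a real separable Hilbert space with complexification $X_{\mathbb C}$. Let $A$ generate a strongly continuous semigroup with $\|T(t)\|\le M$ on $[0,1]$. Let $U\subset\mathbb R^m$ be compact, and let $G$ be the set of measurable functions $u:[0,1]\to U$.

Let $\overline G$ be the set of relaxed controls, that is, measurable maps $\sigma$ from $[0,1]$ to the probability measures on $U$, with the weak\* topology. It is compact and metrizable, and $G$ is dense in it [War.1]. A *step control* is a member of $G$ that is constant on the intervals of a uniform grid. Step controls are also dense in $\overline G$.

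For $\sigma\in\overline G$, the mild solution and the cost are defined by

$$x(t,\sigma)=T(t)x_0+\int_0^tT(t-s)\int_UF(x(s,\sigma),u)\,\sigma(s)(du)\,ds,\qquad g(\sigma)\triangleq h(x(1,\sigma)). \tag{2.1.1}$$

The following assumption is in force throughout. It belongs to Baker's setting; see [Bak.1, Section 5.1 and Assumption 6.2.1(i)].

**Assumption 2.1.1:** For every $\sigma\in\overline G$, (2.1.1) has a unique solution on $[0,1]$, and $g$ is continuous on $\overline G$. ■

Our problem is

$$\mathbf P:\qquad g^*\triangleq\inf_{u\in G}g(u)=\min_{\sigma\in\overline G}g(\sigma). \tag{2.1.2}$$

Let $\mathcal R\triangleq\{x(t,\sigma)\mid t\in[0,1],\ \sigma\in\overline G\}$, and let $O_s\triangleq\{x\in X_{\mathbb C}\mid \operatorname{dist}(x,\mathcal R)<s\}$.

**Assumption 2.1.2 (Analytic Data):** There exist $r>0$, $L<\infty$, a finite or countable set $\mathcal J$ of positive integers, weights $\mu_j>0$ with $\sum_{j\in\mathcal J}\mu_j=1$, and continuous functions $\phi_j:U\to[-1,1]$, such that:

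(i) For real $x\in O_{3r}$ and $u\in U$,

$$F(x,u)=F_0(x)+\sum_{j\in\mathcal J}\mu_j\phi_j(u)F_j(x).$$

(ii) The maps $F_0$, $F_j$ and $h$ are holomorphic on $O_{3r}$, real at real points, and bounded there by $L$. ■

The assumption does not require an analytic semigroup. It holds, after rescaling, if $\mathcal R$ is bounded and $F$ and $h$ are continuous polynomials. This covers the fixed-time rotating beam of [Bak.1, Appendix 2] with a quadratic terminal cost.

The condition on $F$ also holds if $u\mapsto F(\cdot,u)$ is a $C^{m+1}$ map from a neighborhood of $U$ into the Banach space of bounded holomorphic maps on $O_{3r}$ that are real at real points. Indeed, after a smooth cutoff in $u$, its Fourier coefficients are $O(|j|^{-m-1})$, and hence summable over $\mathbb Z^m$.

Assumption 2.1.2 is in force from here through Section 4.1.

## 2.2 EXTENDED INPUTS

Give $\Omega\triangleq[0,1]\times\mathcal J$ the probability measure $\mu\triangleq dt\otimes(\mu_j)$, and write $\|\cdot\|_p$ for the norm of $L_p(\Omega)$. For a real or complex *input* $w\in L_1(\Omega)$, consider

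$$x(t)=T(t)x_0+\int_0^tT(t-s)\Big[F_0(x(s))+\sum_j\mu_jw(s,j)F_j(x(s))\Big]ds. \tag{2.2.1}$$

Let $\mathcal D$ be the set of inputs for which (2.2.1) has a continuous solution $x_w$ with values in $O_{2r}$. On $O_{2r}$, Cauchy's estimates bound the first derivatives of $F_0$, $F_j$ and $h$ by $L'\triangleq L/r$, and bound their second derivatives uniformly. Hence $x_w$ is unique, and it is real when $w$ is real. We write $g(w)\triangleq h(x_w(1))$.

A relaxed control $\sigma$ has the same trajectory as the input $w_\sigma(t,j)\triangleq\int_U\phi_j\,d\sigma(t)$, and we identify the two. The set $W\triangleq\{w_\sigma\mid\sigma\in\overline G\}$ is convex and lies in the unit ball of $L_\infty(\Omega)$. Define

$$\|w\|_*\triangleq\sum_j\mu_j\max_{t\in[0,1]}\Big|\int_0^tw(s,j)\,ds\Big|.$$

If $\sigma_i\to\sigma$, the primitives of $w_{\sigma_i}(\cdot,j)$ converge pointwise. They are 1-Lipschitz, so they converge uniformly. Thus $\sigma\mapsto w_\sigma$ is continuous for $\|\cdot\|_*$, and $W$ is compact in this norm.

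For a control-affine system, a real input is simply a control that may leave $U$. In general, the solver must accept the channel values $w(t,j)$ in place of $\phi_j(u(t))$.

## 2.3 ANALYTICITY OF THE COST WITH RESPECT TO THE INPUT

**Lemma 2.3.1:** The set $\mathcal D$ is open in complex $L_1(\Omega)$, and $g$ is holomorphic on it. Its derivative is represented by a holomorphic map $\nabla g:\mathcal D\to L_\infty(\Omega)$ satisfying

$$\|\nabla g(w)\|_2\le\|\nabla g(w)\|_\infty\le B(\|w\|_1),\qquad B(s)\triangleq MLL'e^{ML'(1+s)}. \tag{2.3.1}$$

**Proof:** The difference between the two sides of (2.2.1) is a holomorphic function of $(x,w)\in C([0,1];O_{2r})\times L_1(\Omega)$. Its derivative in $x$ is $I-\mathcal K$, where

$$\|(\mathcal Ky)(t)\|\le\int_0^tk(s)\|y(s)\|\,ds,\qquad k(s)\triangleq ML'\Big(1+\sum_j\mu_j|w(s,j)|\Big).$$

Thus $\|\mathcal K^n\|\le(\int_0^1k)^n/n!$, and $I-\mathcal K$ has an inverse of norm at most $e^{ML'(1+\|w\|_1)}$. The derivative in $w$ has norm at most $ML$. The claims follow from the holomorphic implicit function theorem, the chain rule, and $L_1^*=L_\infty$. ■

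For real $w$ one has $\nabla g(w)(t,j)=\langle p(t),F_j(x_w(t))\rangle$, where $p$ is the adjoint state, as in [Bak.1, Section 3.4]. This motivates our unit of cost.

**Definition 2.3.2:** A *solve with tolerance* $\eta\in[0,1]$ takes a real, bounded input $w\in\mathcal D$ and returns $\tilde g(w)\in\mathbb R$ and a real $\tilde\nabla g(w)\in L_2(\Omega)$, depending measurably on $w$, such that

$$|\tilde g(w)-g(w)|\le\eta,\qquad\|\tilde\nabla g(w)-\nabla g(w)\|_2\le\eta.$$

■

The next lemma gives two kinds of permissible perturbation. Part (ii) makes the radius of analyticity arbitrarily large in weakly small directions, even though these directions need not be small in $L_1$.

**Lemma 2.3.3:**

(i) There exists $\rho\in(0,1]$ such that $w+\delta\in\mathcal D$ whenever $w\in W$ and $\|\delta\|_1\le\rho$.

(ii) For every $R\ge2$ there exists $\tau>0$ such that $w+z(v-w)\in\mathcal D$ whenever $v,w\in W$, $\|v-w\|_*\le\tau$, $z\in\mathbb C$ and $|z|\le R$.

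For given $r$ and $L$, neither $\rho$ nor $\tau$ depends on $h$.

**Proof:** For $w\in W$ and $\delta\in L_1(\Omega)$, let

$$\Psi(w,\delta)\triangleq\max_{t\in[0,1]}\Big\|\int_0^tT(t-s)\sum_j\mu_j\delta(s,j)F_j(x_w(s))\,ds\Big\|.$$

Let $x$ be the local solution for the input $w+\delta$. As long as $\|x-x_w\|\le r$, subtracting the two equations and applying the Bellman-Gronwall Lemma gives

$$\|x(t)-x_w(t)\|\le\Psi(w,\delta)\,e^{ML'(2+\|\delta\|_1)}. \tag{2.3.2}$$

If the right side is less than $r$, the solution therefore continues to $t=1$, and $w+\delta\in\mathcal D$.

(i) We have $\Psi(w,\delta)\le ML\|\delta\|_1$. Take $\rho\le1$ with $ML\rho e^{3ML'}<r$.

(ii) Let $o_j(w,n)$ be the supremum of

$$\|T(t-s)F_j(x_w(s))-T(t-s')F_j(x_w(s'))\|$$

over $t\le1$ and $s,s'\in[0,t]$ with $|s-s'|\le1/n$. Then $o_j\le2ML$, and $o_j(w,n)\to0$ as $n\to\infty$. Split $[0,t]$ into $n$ equal pieces and freeze $T(t-s)F_j(x_w(s))$ on each piece. For $\|\delta\|_\infty\le2$ this yields

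$$\Psi(w,\delta)\le2\sum_j\mu_jo_j(w,n)+2nML\|\delta\|_*. \tag{2.3.3}$$

By (2.3.2), (2.3.3) and dominated convergence, $w\mapsto x_w$ is continuous from $(W,\|\cdot\|_*)$ to $C([0,1];X)$.

Consequently $(w,t,s)\mapsto T(t-s)F_j(x_w(s))$ is continuous on a compact set, and $\sup_{w\in W}o_j(w,n)\to0$ for each $j$. Using (2.3.3) again, $\Psi(w,v-w)\to0$ as $\|v-w\|_*\to0$, uniformly in $v,w\in W$. Choose $\tau$ so that $\|v-w\|_*\le\tau$ implies

$$R\,\Psi(w,v-w)\,e^{ML'(2+2R)}<r,$$

and apply (2.3.2) with $\delta=z(v-w)$. ■

# CHAPTER 3
# RECOVERY OF THE COST FROM SAMPLED GRADIENTS

## 3.1 RANDOM PULSE INPUTS

Fix positive integers $\nu$, $K$ and $N$. Set $R\triangleq2^\nu$ and $\bar K\triangleq2\nu K$, and take $\rho$ and $\tau$ from Lemma 2.3.3.

Divide $[0,1]$ into $N$ equal intervals. A *cell* is a set $\iota=I\times\{j\}\subset\Omega$, where $I$ is one of these intervals. The *pulse* on $\iota$ is $\chi_\iota\triangleq\mathbf 1_\iota/\mu(\iota)$, so that $\|\chi_\iota\|_1=1$. Let $W_N$ consist of the members of $W$ that are constant on cells. Fix a *center* $c\in W_N$, and define the convex set

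$$W_N(c)\triangleq\{v\in W_N\mid\|v-c\|_*\le\tau\}.$$

We first construct weights that extract a Taylor coefficient from real samples. Powers with exponent zero are read as 1.

**Lemma 3.1.1:** Let $\zeta$ be uniform on $[-1,1]$. For $0\le k\le K$ there is a polynomial $q_k$ such that $\mathbb E[q_k(\zeta)\zeta^i]=\mathbf 1_{\{i=k\}}$ for $0\le i\le\bar K$, and

$$\max_{[-1,1]}|q_k|\le(\bar K+1)^2(e\bar K/k)^k.$$

**Proof:** Let $P_i$ be the Legendre polynomials, and let $p_{ik}$ be the coefficient of $z^k$ in $P_i(z)$. Set

$$q_k\triangleq\sum_{i=0}^{\bar K}(2i+1)p_{ik}P_i.$$

By orthogonality, $\mathbb E[q_k(\zeta)P_i(\zeta)]=p_{ik}$ for $i\le\bar K$. The first claim follows by linearity.

Laplace's formula $P_i(z)=\pi^{-1}\int_0^\pi(z+\sqrt{z^2-1}\cos s)^i\,ds$ gives

$$|P_i(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^i\le e^{\bar K|z|}.$$

Cauchy's estimate on $|z|=k/\bar K$ yields $|p_{ik}|\le(e\bar K/k)^k$ for $k\ge1$, and clearly $|p_{i0}|\le1$. Finally, $|P_i|\le1$ on $[-1,1]$ and $\sum_{i=0}^{\bar K}(2i+1)=(\bar K+1)^2$. ■

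An *experiment* $\omega$ is drawn as follows. Choose $k$ uniformly from $\{0,\dots,K\}$. Then choose, all independently, cells $\iota_1,\dots,\iota_k$ with probabilities $\mu(\iota)$, uniform signs $s_1,\dots,s_k$, and $\zeta$ uniform on $[-1,1]$. Define

$$\xi\triangleq\frac{\rho}{2k}\sum_{l=1}^ks_l\chi_{\iota_l},\qquad y(\omega)\triangleq\tilde\nabla g(c+\zeta\xi), \tag{3.1.1}$$

with $\xi=0$ if $k=0$. Since $\|\xi\|_1\le\rho/2$, the vector $y(\omega)$ is well defined. It costs one solve, and $\|y(\omega)\|_2\le B_0\triangleq B(2)+1$.

For $v\in W_N(c)$, define the following weight, which needs no solve:

$$a(\omega,v)\triangleq(K+1)\frac{(2k/\rho)^k}{k!}\,q_k(\zeta)\prod_{l=1}^ks_l\,(v-c)(\iota_l). \tag{3.1.2}$$

**Lemma 3.1.2 (Representation of the Gradient):** Let

$$\Lambda\triangleq(K+1)(\bar K+1)^2(8e^2\nu/\rho)^K. \tag{3.1.3}$$

For all $v\in W_N(c)$, we have $|a(\omega,v)|\le\Lambda$ and

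$$\big\|\nabla g(v)-\mathbb E[a(\omega,v)y(\omega)]\big\|_2\le B(1+2R)\,2^{-\nu K}+\Lambda\big(B(2)\,2^{-\bar K}+\eta\big). \tag{3.1.4}$$

**Proof:** By Lemma 3.1.1, $k^k/k!\le e^k$ and $|v-c|\le2$,

$$|a(\omega,v)|\le(K+1)(\bar K+1)^2\Big(\frac{4e^2\bar K}{\rho k}\Big)^k.$$

The last factor increases with $k$ for $0\le k\le K$, so $|a|\le\Lambda$.

Let $\Gamma_i$ be $1/i!$ times the $i$-th derivative of $\nabla g$ at $c$. It is a bounded symmetric $i$-linear map from $L_1$ to $L_2$. Write $\Gamma_i[\xi]$ for $\Gamma_i(\xi,\dots,\xi)$, and set $\delta\triangleq v-c$.

By Lemmas 2.3.1 and 2.3.3(ii), the map $z\mapsto\nabla g(c+z\delta)$ is holomorphic near the disc $|z|\le R$ and bounded on it by $B(1+2R)$. Hence $\|\Gamma_i[\delta]\|_2\le B(1+2R)R^{-i}$, and

$$\Big\|\nabla g(v)-\sum_{i=0}^K\Gamma_i[\delta]\Big\|_2\le B(1+2R)R^{-K}. \tag{3.1.5}$$

Similarly, by Lemma 2.3.3(i), $z\mapsto\nabla g(c+z\xi)$ is holomorphic near $|z|\le2$ and bounded on that disc by $B(2)$. Hence

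$$\Big\|y(\omega)-\sum_{i=0}^{\bar K}\zeta^i\Gamma_i[\xi]\Big\|_2\le B(2)\,2^{-\bar K}+\eta. \tag{3.1.6}$$

It remains to show that

$$\mathbb E\Big[a(\omega,v)\sum_{i=0}^{\bar K}\zeta^i\Gamma_i[\xi]\Big]=\sum_{k=0}^K\Gamma_k[\delta]. \tag{3.1.7}$$

Condition on $k$. By Lemma 3.1.1, averaging against $q_k(\zeta)$ retains only the term $\Gamma_k[\xi]$. For $k\ge1$, averaging over the signs gives

$$\mathbb E_s\big[s_1\cdots s_k\,\Gamma_k[\xi]\big]=k!\Big(\frac{\rho}{2k}\Big)^k\Gamma_k(\chi_{\iota_1},\dots,\chi_{\iota_k}),$$

because only the terms containing each sign exactly once survive.

Since $\delta$ is constant on cells, $\mathbb E[\delta(\iota_l)\chi_{\iota_l}]=\delta$ in $L_1$. By independence and multilinearity, the conditional expectation of the left side of (3.1.7) is $(K+1)\Gamma_k[\delta]$. This also holds for $k=0$. Averaging over $k$ proves (3.1.7), and (3.1.4) follows from (3.1.5)-(3.1.7). ■

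## 3.2 ESTIMATION SUBPROCEDURE

Lemma 3.1.2 gives a Monte Carlo estimate for each fixed control. To optimize, we need estimates that hold for all controls at once, and a direct union bound would make the sample size grow with $N$. We avoid this by using half of the sample to organize the controls into a tree. The other half estimates the cost differences along its edges.

We state the construction abstractly. Let $V$ be a finite subset of the unit ball of a real separable Hilbert space $Y$, let $c\in V$, and let $f:V\to\mathbb R$ satisfy $f(c)=0$. Suppose that a random experiment $\omega$ provides $\bar y(\omega)\in Y$ with $\|\bar y\|\le1$, and numbers $\bar a(\omega;v,v')\in[-1,1]$, such that

$$\big|f(v')-f(v)-\mathbb E[\bar a(\omega;v,v')\langle\bar y(\omega),v'-v\rangle]\big|\le\beta_0\qquad\text{for all }v,v'\in V. \tag{3.2.1}$$

Write $[x]_\theta\triangleq\max\{-\theta,\min\{x,\theta\}\}$.

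**Subprocedure 3.2.1:**

Data: An integer $J\ge1$.

Step 0: Set $Q=4^J$ and $\theta_i=4^{-i}\sqrt Q$. Draw independent experiments $\omega_1,\dots,\omega_{2Q}$, and set $\bar y_q=\bar y(\omega_q)$.

Step 1: Define a seminorm on $Y$ by $|d|_Q^2=Q^{-1}\sum_{q=1}^Q\langle\bar y_q,d\rangle^2$.

Step 2: Set $S_0=\{c\}$. For $i=1,\dots,J$, enlarge $S_{i-1}$ to a maximal set $S_i\subset V$ whose points have mutual $|\cdot|_Q$-distances greater than $2^{1-i}$.

Step 3: Set $\hat f(c)=0$. For $i=1,\dots,J$ and $v\in S_i\setminus S_{i-1}$, let $v^-$ be a $|\cdot|_Q$-nearest point of $S_{i-1}$, and set

$$\hat f(v)=\hat f(v^-)+\frac1Q\sum_{q=Q+1}^{2Q}\big[\bar a(\omega_q;v^-,v)\langle\bar y_q,v-v^-\rangle\big]_{\theta_i}.$$

Step 4: For $v\notin S_J$, let $v^-$ be a $|\cdot|_Q$-nearest point of $S_J$, and set $\hat f(v)=\hat f(v^-)$. ■

All choices are made according to a fixed ordering of $V$. The analysis uses three standard facts [Bou.1].

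(F1) *Sudakov's inequality.* If $n$ jointly Gaussian centered variables have mutual $L_2$-distances at least $s$, then $s\sqrt{\log n}$ is at most an absolute constant times the expectation of their maximum.

(F2) *Symmetrization and contraction.* If $H:\mathbb R\to\mathbb R$ is 2-Lipschitz and the $s_q$ are independent uniform signs, then

$$\mathbb E\sup_{\|d\|\le2}\Big\{\mathbb EH(\langle\bar y,d\rangle)-\frac1Q\sum_{q=1}^QH(\langle\bar y_q,d\rangle)\Big\}\le8\,\mathbb E\Big\|\frac1Q\sum_{q=1}^Qs_q\bar y_q\Big\|\le\frac8{\sqrt Q}.$$

(F3) *Bounded differences.* Suppose that a function of $Q$ independent variables changes by at most $2/Q$ when one variable is changed. Then it exceeds its mean by more than $\sqrt{2\lambda/Q}$ with probability at most $e^{-\lambda}$.

**Lemma 3.2.2:** Suppose that (3.2.1) holds. Let $\alpha\in(0,\frac12]$ and $\lambda\triangleq\log(2J/\alpha)$. There is an absolute constant $C$ such that, with probability at least $1-\alpha$,

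$$\max_{v\in V}|\hat f(v)-f(v)|\le(J+1)\Big(\beta_0+\frac{C\lambda}{\sqrt Q}\Big).$$

**Proof:** In this proof $C$ denotes absolute constants. Note that $\lambda\ge1$.

(i) *Size of the tree.* By maximality, every $v\in V$ is within $|\cdot|_Q$-distance $2^{1-i}$ of $S_i$. This also holds for $i=0$, because $|d|_Q\le\|d\|$.

Hold the sample fixed, and let $n_1,\dots,n_Q$ be independent standard normal variables. The variables $Q^{-1/2}\sum_{q\le Q}n_q\langle\bar y_q,v\rangle$, $v\in S_i$, have mutual $L_2$-distances greater than $2^{1-i}$. Their expected maximum is at most $\mathbb E\|Q^{-1/2}\sum_{q\le Q}n_q\bar y_q\|\le1$. By (F1),

$$\log\#S_i\le C4^i. \tag{3.2.2}$$

(ii) *First half of the sample.* Let $H_\theta(x)\triangleq\min\{x^2/\theta,|x|\}$. This function is 2-Lipschitz and increases with $|x|$. Considering the cases $|x|\le\theta$ and $|x|>\theta$ shows that

$$|x-[x]_\theta|\le H_\theta(x),\qquad[x]_\theta^2\le\theta H_\theta(x),\qquad|x|\le H_\theta(x)+\theta. \tag{3.2.3}$$

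By (F2) and (F3), with probability at least $1-Je^{-\lambda}$, the following holds for all $1\le i\le J$ and all $\|d\|\le2$:

$$\mathbb EH_{\theta_i}(\langle\bar y,d\rangle)\le\frac{|d|_Q^2}{\theta_i}+\frac{8+\sqrt{2\lambda}}{\sqrt Q}.$$

Fix a first half-sample with this property. The sets $S_i$ and the points $v^-$ are now fixed. For $\|d\|\le2$,

$$|d|_Q\le2^{2-i}\quad\text{implies}\quad\mathbb EH_{\theta_i}(\langle\bar y,d\rangle)\le\kappa\triangleq\frac{24+\sqrt{2\lambda}}{\sqrt Q}. \tag{3.2.4}$$

(iii) *Edges from Step 3.* Let $v\in S_i\setminus S_{i-1}$. Put $\theta=\theta_i$ and

$$Z\triangleq\bar a(\omega;v^-,v)\langle\bar y(\omega),v-v^-\rangle.$$

Since $|v-v^-|_Q\le2^{2-i}$ and $|\bar a|\le1$, (3.2.3) and (3.2.4) give

$$|\mathbb EZ-\mathbb E[Z]_\theta|\le\kappa,\qquad\mathbb E\big([Z]_\theta^2\big)\le\theta\kappa.$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E\exp(\pm[Z]_\theta/\theta)\le\exp\big((\pm\mathbb E[Z]_\theta+\kappa)/\theta\big).$$

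The second half-sample is independent of the first. By Markov's inequality, the average in Step 3 therefore differs from $\mathbb E[Z]_\theta$ by more than $\kappa+\theta s/Q$ with probability at most $2e^{-s}$.

Take $s=\log(2\#S_i)+\lambda$. By (3.2.2), $\theta_is/Q\le C\lambda/\sqrt Q$. A union bound and (3.2.1) show that, with conditional probability at least $1-Je^{-\lambda}$, every edge from Step 3 satisfies

$$\big|(\hat f(v)-\hat f(v^-))-(f(v)-f(v^-))\big|\le\beta_0+C\lambda/\sqrt Q. \tag{3.2.5}$$

(iv) *Edges from Step 4.* Here $|v-v^-|_Q\le2^{1-J}$ and $\theta_J=Q^{-1/2}$. By (3.2.1), (3.2.3) and (3.2.4),

$$|f(v)-f(v^-)|\le\beta_0+\mathbb E|\langle\bar y,v-v^-\rangle|\le\beta_0+\kappa+Q^{-1/2}.$$

So (3.2.5) holds for these edges too.

Every $v$ is joined to $c$ by at most $J+1$ edges, and the total probability of failure is at most $2Je^{-\lambda}=\alpha$. ■

## 3.3 UNIFORM APPROXIMATION OF THE COST

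Given $\gamma\in(0,1]$, fix an integer $\nu\ge1$ such that

$$8e^2\nu/\rho\le2^{\gamma\nu/8}. \tag{3.3.1}$$

Let $\tau$ correspond to $R=2^\nu$ in Lemma 2.3.3(ii). The constants $\rho$, $\nu$, $\tau$ and $B_0$ are parameters of the following algorithm.

**Algorithm 3.3.1:**

Data: $\varepsilon\in(0,\frac12]$, and a nonempty finite set $V$ of step controls on a common grid.

Step 0: Set $\beta=\varepsilon^{1+\gamma/8}$, $\eta=\varepsilon^{1+\gamma}$ and $K=\lceil\nu^{-1}\log_2(1/\beta)\rceil$. Compute $\Lambda$ from (3.1.3), and set $J=\lceil\log_2(\Lambda/\beta)\rceil$.

Step 1: Choose a maximal set of centers in $V$ with mutual $\|\cdot\|_*$-distances greater than $\tau$. Assign each $v\in V$ to a nearest center. Let $V_c$ be the set assigned to $c$.

Step 2: For each center $c$, run Subprocedure 3.2.1 on $V_c$ with $Y=L_2(\Omega)$, the experiments of Section 3.1, and

$$\bar y=y/B_0,\qquad\bar a(\omega;v,v')=\Lambda^{-1}\int_0^1a(\omega,v+s(v'-v))\,ds.$$

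Step 3: For $v\in V_c$, set $\hat g(v)=\tilde g(c)+\Lambda B_0\hat f(v)$. ■

All inputs are chosen before any solve is made, so the solves can be carried out in parallel.

**Theorem 3.3.2:** Suppose that Assumptions 2.1.1 and 2.1.2 hold, and let $\gamma\in(0,1]$. There exists $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, Algorithm 3.3.1 makes at most $\varepsilon^{-2-\gamma}$ solves with tolerance $\varepsilon^{1+\gamma}$, and

$$\mathbb P\Big\{\max_{v\in V}|\hat g(v)-g(v)|\le\varepsilon\Big\}\ge1-\varepsilon.$$

The number $\varepsilon_0$ depends only on $\gamma$, $r$, $L$, and the dynamics with their representation in Assumption 2.1.2. In particular, it does not depend on $V$ or on the grid.

**Proof:** Constants $C$ depend only on the quantities just listed, and $\varepsilon$ is taken small. Since $W$ is compact, the number of centers is at most a number $n_\tau$ that is independent of $V$.

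We have $1/\beta\le2^{\nu K}\le2^\nu/\beta$. By (3.1.3) and (3.3.1),

$$\Lambda\le C\beta^{-\gamma/8}\log^3(1/\varepsilon),\qquad\frac\Lambda\beta\le C\varepsilon^{-(1+\gamma/8)^2}\log^3(1/\varepsilon). \tag{3.3.2}$$

The number of solves is at most $n_\tau(2Q+1)$, where $Q=4^J\le4(\Lambda/\beta)^2$. Since $2(1+\gamma/8)^2<2+\gamma$, this is at most $\varepsilon^{-2-\gamma}$.

Next, $2^{-\bar K}\le\beta^2$ and $(1+\gamma/8)^2<1+\gamma$. Thus (3.3.2) gives $\Lambda2^{-\bar K}\le\beta$ and $\Lambda\eta\le\beta$. The right side of (3.1.4) is therefore at most $C\beta$.

If $v,v'\in V_c$, the segment joining them lies in $W_N(c)$, we have $\|v'-v\|_2\le2$, and

$$g(v')-g(v)=\int_0^1\langle\nabla g(v+s(v'-v)),v'-v\rangle\,ds.$$

By Lemma 3.1.2, condition (3.2.1) holds with

$$f=\frac{g-g(c)}{\Lambda B_0},\qquad\beta_0=\frac{C\beta}{\Lambda B_0}.$$

Apply Lemma 3.2.2 at each center with $\alpha=\varepsilon/n_\tau$. Both $J$ and $\lambda$ are at most $C\log(1/\varepsilon)$, and $\Lambda/\sqrt Q\le\beta$. Hence, with probability at least $1-\varepsilon$,

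$$\max_{v\in V}|\hat g(v)-g(v)|\le\eta+C\beta\log^2(1/\varepsilon)\le\varepsilon.$$

■

# CHAPTER 4
# OPTIMIZATION ALGORITHMS

## 4.1 GLOBAL SOLUTION TO A GIVEN ACCURACY

Call a finite set $V$ of step controls *$\varepsilon$-fine* if for each $\sigma\in\overline G$ there is a $v\in V$ with

$$\|x(1,v)-x(1,\sigma)\|\le\min\{r,\varepsilon/L'\}.$$

Then $|g(v)-g(\sigma)|\le\varepsilon$ for every terminal cost satisfying Assumption 2.1.2(ii).

Such sets exist, because $\overline G$ is compact, step controls are dense, and the trajectory depends continuously on $\sigma$, as shown in the proof of Lemma 2.3.3. They depend on the dynamics but not on $h$. One may take all step controls on a sufficiently fine grid with values in a sufficiently dense finite subset of $U$. By Theorem 3.3.2, the size of $V$ has no effect on the bound for the number of solves.

**Theorem 4.1.1:** Suppose that Assumptions 2.1.1 and 2.1.2 hold, and let $\gamma\in(0,1]$. For all sufficiently small $\varepsilon$, there is a randomized algorithm that makes at most $\varepsilon^{-2-\gamma}$ solves with tolerance $\varepsilon^{1+\gamma}$, at inputs that need not be admissible, and returns an ordinary control $\hat u\in G$ such that

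$$\mathbb P\{g(\hat u)\le g^*+\varepsilon\}\ge1-\varepsilon.$$

For fixed dynamics, $r$ and $L$, the same algorithm and the same threshold on $\varepsilon$ serve for all terminal costs satisfying Assumption 2.1.2(ii).

**Proof:** Run Algorithm 3.3.1 with $\gamma/2$ and $\varepsilon/3$ in place of $\gamma$ and $\varepsilon$, on an $(\varepsilon/3)$-fine set $V$. For small $\varepsilon$,

$$(\varepsilon/3)^{-2-\gamma/2}\le\varepsilon^{-2-\gamma},\qquad\varepsilon^{1+\gamma}\le(\varepsilon/3)^{1+\gamma/2},$$

so the stated count and tolerance suffice. Let $\hat u$ minimize $\hat g$ over $V$. On the event of Theorem 3.3.2,

$$g(\hat u)\le\min_Vg+2\varepsilon/3\le g^*+\varepsilon.$$

■

Because the approximation is uniform, terminal inequality constraints can be included without a constraint qualification.

**Corollary 4.1.2:** Let $g^l(\sigma)=h^l(x(1,\sigma))$ for $l=0,\dots,p$, and suppose that Assumptions 2.1.1 and 2.1.2 hold for each $h^l$, with the same $r$ and $L$. Suppose that the problem

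$$g_c^*\triangleq\min\{g^0(\sigma)\mid\sigma\in\overline G,\ g^l(\sigma)\le0,\ l=1,\dots,p\}$$

is feasible. For $\gamma\in(0,1]$ and small $\varepsilon$, at most $(p+1)\varepsilon^{-2-\gamma}$ solves with tolerance $\varepsilon^{1+\gamma}$ determine $\hat u\in G$ such that, with probability at least $1-(p+1)\varepsilon$,

$$g^0(\hat u)\le g_c^*+3\varepsilon,\qquad g^l(\hat u)\le3\varepsilon\quad(l=1,\dots,p).$$

**Proof:** Apply Algorithm 3.3.1 to each $g^l$ on the same $\varepsilon$-fine set $V$. Let $\hat u$ minimize $\hat g^0$ over $\{v\in V\mid\hat g^l(v)\le2\varepsilon,\ l\ge1\}$, choosing $\hat u$ arbitrarily if this set is empty.

Suppose that all $p+1$ approximations are accurate to within $\varepsilon$. Let $v^*\in V$ approximate a constrained minimizer as in the definition of an $\varepsilon$-fine set. Then $\hat g^l(v^*)\le2\varepsilon$ for $l\ge1$, and $\hat g^0(v^*)\le g_c^*+2\varepsilon$. The same inequalities therefore hold at $\hat u$. Passing from $\hat g^l$ to $g^l$ adds at most $\varepsilon$. ■

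## 4.2 DISCRETIZATION AND IMPLEMENTATION

We now give a convergence theorem in the setting of [Bak.1, Chapter 6]. We need only parts (iv), (v) and (vi)(a) of Baker's Assumption 6.2.2.

**Assumption 4.2.1:** There are nonempty sets $G_1\subset G_2\subset\cdots\subset G$ whose union is dense in $\overline G$, and functions $g_n:G_n\to\mathbb R$, such that

$$e_n\triangleq\sup_{G_n}|g_n-g|\to0.$$

■

Since $\overline G$ is separable and the sets $G_n$ are nested, we can choose a sequence $d_n\in G_n$ that is dense in $\overline G$. We say that the *analytic case* holds if Assumption 2.1.2 is satisfied, solves of any positive tolerance are available, and nonempty finite sets $V_n\subset G_n$ of step controls are given.

**Algorithm 4.2.2:**

Data: The sequence $\{d_n\}$ and, in the analytic case, $\gamma\in(0,1]$ and $\{V_n\}$.

Step 0: Set $n=1$ and $\mathcal L=\emptyset$.

Step 1: Add $d_n$ to $\mathcal L$.

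Step 2: In the analytic case, run Algorithm 3.3.1 on $V_n$ with $\varepsilon_n=2^{-n}$, and add a minimizer of $\hat g$ to $\mathcal L$.

Step 3: Evaluate $g_n$ at every member of $\mathcal L$, and let $u_n$ be a member with the least value.

Step 4: Set $n=n+1$; go to Step 1. ■

**Theorem 4.2.3:** Suppose that Assumptions 2.1.1 and 4.2.1 hold, and let $\{u_n\}$ be generated by Algorithm 4.2.2.

(i) For every outcome of the random choices, $g(u_n)\to g^*$. The sequence has accumulation points in $\overline G$, and each of them is a global minimizer.

(ii) In the analytic case, let $\Delta_n\triangleq\min_{V_n}g-g^*$. Almost surely, for all large $n$,

$$g(u_n)-g^*\le2\varepsilon_n+2e_n+\Delta_n.$$

The first $n$ iterations use $O(\varepsilon_n^{-2-\gamma})$ solves and evaluations of the discretized costs, however rapidly the discretization is refined.

**Proof:** At iteration $n$ we have $\mathcal L\subset G_n$. Hence

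$$g(u_n)\le g(v)+2e_n\qquad\text{for all }v\in\mathcal L. \tag{4.2.1}$$

(i) Taking $v=d_i$ gives $\limsup_ng(u_n)\le g(d_i)$ for each $i$. By density and continuity, $g(u_n)\to g^*$. The remaining claims follow from the compactness of $\overline G$ and the continuity of $g$.

(ii) By Theorem 3.3.2 and the Borel-Cantelli Lemma, almost surely the control added in Step 2 has cost at most $g^*+\Delta_n+2\varepsilon_n$ for all large $n$. Apply (4.2.1) to this control. The counts for Step 2 form a geometric sum, and Step 3 uses at most $2n$ evaluations at iteration $n$. ■

Under Baker's hypotheses, a global minimizer satisfies his optimality condition $\overline\Theta=0$ [Bak.1, Lemma 5.3.4]. Thus the accumulation points of Algorithm 4.2.2 have, in particular, the property asserted in his Theorems 6.3.8, 6.3.10 and 6.3.13.

# CHAPTER 5
# EXAMPLE - LOWER BOUNDS

## 5.1 PRELIMINARIES

Let $X=\ell_2(\mathbb N;\mathbb R^2)$ and $U=[-1,1]$. Consider

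$$\dot x_j^1=2\pi j\,x_j^2,\qquad\dot x_j^2=-2\pi j\,x_j^1+b_ju,\qquad x(0)=0,\qquad b_j\triangleq\frac{b_*}{\sqrt j\,\log(2j)}\quad(j\ge1), \tag{5.1.1}$$

where $b_*>0$ is chosen so that $\sum_jb_j^2=1$. These are the modal equations of an undamped string with one distributed actuator.

The semigroup consists of isometries, so $\mathcal R$ lies in the unit ball. Let $\mathcal H$ be the class of functions $h$ that are holomorphic and bounded by 1 on the open complex ball of radius 2, and real at real points. For $h\in\mathcal H$, Assumptions 2.1.1 and 2.1.2 hold with one channel, $r=1/3$ and $L=1$.

In this chapter, an *algorithm* knows (5.1.1), may randomize, and may compute without limit. It learns about $h$ through adaptive *queries*, each of which returns $h(x)$ and $\nabla h(x)$ exactly at a real point of its choice. One query suffices to simulate a solve, so lower bounds on queries are also lower bounds on solves.

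Fix positive integers $k$ and $N$, and put $n=kN$. Define $z:X\to\mathbb R^n$ by $z_j(x)\triangleq\sqrt2\,x_j^2/b_j$. This linear map has norm

$$\kappa_n\triangleq\sqrt2/b_n,\qquad1\le\kappa_n\le C\sqrt n\log(2n). \tag{5.1.2}$$

The functions $\psi_j(t)\triangleq\sqrt2\cos2\pi jt$ are orthonormal on $[0,1]$. Integrating (5.1.1) and using Bessel's inequality gives

$$z_j(x(1,u))=\int_0^1\psi_ju\,dt,\qquad|z(x(1,u))|\le1\qquad(u\in G). \tag{5.1.3}$$

Split $z$ into consecutive blocks $z^1,\dots,z^k\in\mathbb R^N$. Let $s_1,\dots,s_k$ be independent and uniform on $\{\pm N^{-1/2}\}^N$, and set $c_0\triangleq1/(64k)$.

**Lemma 5.1.1:** With probability at least $0.95$, there exists $u\in G$ such that $\langle s_l,z^l(x(1,u))\rangle\ge c_0$ for $l=1,\dots,k$.

**Proof:** The functions $f_l\triangleq\sum_{j=1}^Ns_{l,j}\psi_{(l-1)N+j}$ are orthonormal. Let $f\triangleq\sum_lf_l$. For each $t$, $f(t)$ is a linear combination of independent signs with variance at most $2k$. Hence $\mathbb Ef(t)^4\le3(2k)^2$. By Markov's inequality, $\int_0^1f^4\le240k^2$ with probability at least $0.95$.

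On this event, let $\theta=32k$ and $u=[f]_\theta/\theta$. Then

$$\|f-\theta u\|_2^2\le\theta^{-2}\int_0^1f^4<\tfrac14.$$

Since $\langle f,f_l\rangle=1$, we obtain $\langle u,f_l\rangle\ge1/(2\theta)=c_0$. Now apply (5.1.3). ■

## 5.2 ANALYTIC TERMINAL COSTS

**Theorem 5.2.1:** Let $\gamma>0$, and let $\varepsilon$ be sufficiently small. Suppose that an algorithm for (5.1.1) makes at most $Q$ queries and, for every $h\in\mathcal H$, returns $\hat u\in G$ with $g(\hat u)\le g^*+\varepsilon$ with probability at least $2/3$. Then $Q\ge\varepsilon^{-2+\gamma}$.

**Proof:** Fix an integer $k>\max\{2,4/\gamma\}$.

(i) *A random cost.* Let $\Xi$ be a $k$-linear form on $\mathbb R^N$ with independent standard normal coefficients. Write $\|\Xi\|$ for its supremum over $k$-tuples of real unit vectors. The unit sphere has a $1/(2k)$-net of at most $(1+4k)^N$ points, and $\|\Xi\|$ is at most twice the maximum of $|\Xi|$ over $k$-tuples from this net. A Gaussian union bound gives a constant $C_k$ such that $\|\Xi\|\le C_k\sqrt N$ with probability at least $0.95$.

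Set $C_k'\triangleq2(2C_k+1)c_0^{-k}$ and $\lambda\triangleq C_k'\sqrt N$. Define

$$\mathcal T\triangleq\Xi+\lambda\,s_1\otimes\cdots\otimes s_k,\qquad\delta_N\triangleq\frac{(4\kappa_n)^{-k}}{C_k+C_k'},$$

$$h(x)\triangleq-\frac{\delta_N}{\sqrt N}\,\mathcal T(z^1(x),\dots,z^k(x)).$$

With probability at least $0.9$, both the bound on $\|\Xi\|$ and the conclusion of Lemma 5.1.1 hold. Call this event $\mathcal A$. Passing to complex arguments increases the norm of a $k$-linear form by a factor of at most $2^k$. Hence $h\in\mathcal H$ on $\mathcal A$.

(ii) *A good control reveals $s_1$.* Suppose that $\mathcal A$ occurs and $g(\hat u)\le g^*+\delta_N$. Put $\hat z=z(x(1,\hat u))$. Comparison with the control of Lemma 5.1.1 gives

$$\lambda\prod_{l=1}^k\langle s_l,\hat z^l\rangle\ge\lambda c_0^k-(2C_k+1)\sqrt N=\tfrac12\lambda c_0^k.$$

Each factor has modulus at most 1, so the event

$$\mathcal E\triangleq\{|\langle s_1,\hat z^1\rangle|\ge c_0^k/2\}$$

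occurs. Let $\mathbb P_1$ be the joint law of $s_1,\dots,s_k$, the random seed, and the answers. (On costs outside $\mathcal H$, we stop the algorithm after at most $Q$ queries and supply a default output if necessary.) If $\varepsilon\le\delta_N$, then $\mathbb P_1(\mathcal E)\ge0.9\cdot\frac23=0.6$.

Let $\mathbb P_0$ be the corresponding law when $\mathcal T$ is replaced by $\Xi$. Under $\mathbb P_0$, $\hat z$ is independent of $s_1$. Chebyshev's inequality gives $\mathbb P_0(\mathcal E)\le4c_0^{-2k}/N\le0.1$ for large $N$.

The two laws are thus at total variation distance at least $1/2$. Pinsker's inequality bounds this distance by $\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_1)/2}$, so

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\tfrac12. \tag{5.2.1}$$

(iii) *The information in the answers.* Each answer is determined by the $kN$ partial derivatives of $\mathcal T(z^1,\dots,z^k)$ at the queried point, and conversely determines them. These are linear functionals of $\mathcal T\in\mathbb R^{N^k}$. Orthonormalize the successive functionals and discard redundant ones. The answers are then equivalent to at most $QkN$ measurements $\langle\mathcal T,\Theta_i\rangle$. The $\Theta_i$ are orthonormal, and each is determined by the seed and the earlier measurements.

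Condition on $s_1,\dots,s_k$, the seed, and the earlier measurements. The $i$-th measurement is then normal with variance 1. Its mean is 0 under $\mathbb P_0$ and $\lambda\langle\Theta_i,s_1\otimes\cdots\otimes s_k\rangle$ under $\mathbb P_1$.

Under $\mathbb P_0$, the $\Theta_i$ are independent of $s_1\otimes\cdots\otimes s_k$, which has mean zero and covariance $N^{-k}I$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{\lambda^2}2\,\mathbb E_0\sum_i\langle\Theta_i,s_1\otimes\cdots\otimes s_k\rangle^2\le\frac{k(C_k')^2}2\,QN^{2-k}.$$

Together with (5.2.1), this yields $Q\ge N^{k-2}/(k(C_k')^2)$.

(iv) *Choice of $N$.* By (5.1.2), the condition $\varepsilon\le\delta_N$ holds for $N=\lfloor c\,\varepsilon^{-2/k}/\log^2(1/\varepsilon)\rfloor$, with a suitable $c=c(k)>0$. Therefore

$$Q\ge c'(k)\,\varepsilon^{-2+4/k}\big(\log(1/\varepsilon)\big)^{-2(k-2)}.$$

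Since $4/k<\gamma$, the theorem follows. ■

By Theorems 4.1.1 and 5.2.1, the worst-case number of solves that a randomized algorithm needs for (5.1.1) over the class $\mathcal H$ is $\varepsilon^{-2+o(1)}$.

## 5.3 TERMINAL COSTS OF FINITE SMOOTHNESS

For an integer $p\ge1$, let $\mathcal H_p$ be the class of $C^\infty$ functions on $X$ whose derivatives of orders $0,\dots,p$ are bounded by 1. Members of $\mathcal H_2$ have Lipschitz gradients, and so meet the smoothness requirements of [Bak.1].

**Theorem 5.3.1:** There exists $c=c(p)>0$ such that the following holds for small $\varepsilon$. If an algorithm for (5.1.1) makes at most $Q$ queries and, for every $h\in\mathcal H_p$, returns an $\varepsilon$-optimal control with probability at least $2/3$, then

$$Q\ge\exp\big(c\,\varepsilon^{-2/p}/\log^2(1/\varepsilon)\big).$$

**Proof:** Take $k=1$. Choose smooth functions $\vartheta_1,\vartheta_2:\mathbb R\to[0,1]$ as follows. The function $\vartheta_1$ vanishes on $(-\infty,2^{-7}]$ and equals 1 on $[2^{-6},\infty)$. The function $\vartheta_2$ equals 1 on $(-\infty,1]$ and vanishes on $[2,\infty)$. For a constant $c_p>0$ independent of $N$, the function

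$$h(x)\triangleq-c_p\kappa_N^{-p}\,\vartheta_1(\langle s_1,z(x)\rangle)\,\vartheta_2(|z(x)|^2)$$

belongs to $\mathcal H_p$. By Lemma 5.1.1, $g^*=-c_p\kappa_N^{-p}$ with probability at least $0.95$. By (5.1.2), we can choose $N$ of order $\varepsilon^{-2/p}/\log^2(1/\varepsilon)$ so that $c_p\kappa_N^{-p}>\varepsilon$.

Run the algorithm on the zero cost. Its query points and the final state of its output are independent of $s_1$. By Hoeffding's inequality, each of these points lies in the closed set

$$\{x\mid\langle s_1,z(x)\rangle\ge2^{-7},\ |z(x)|^2\le2\}$$

with probability at most $\exp(-2^{-16}N)$. If none does, the run on $h$ with the same seed is identical, and its output has cost zero. Consequently

$$\tfrac23\le0.05+(Q+1)\exp(-2^{-16}N),$$

which gives the stated bound. ■

# CHAPTER 6
# CONCLUSION

For fixed-time problems satisfying Assumptions 2.1.1 and 2.1.2, $\varepsilon^{-2-\gamma}$ solves at random inputs suffice, with high probability, to identify a globally $\varepsilon$-optimal control. The string example shows that the exponent 2 is optimal in the worst case, and that bounds on finitely many derivatives do not permit any polynomial count.

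Three questions remain open:

(1) Can the same count and tolerance be attained by a deterministic algorithm, or with admissible inputs only?

(2) Does the result extend to free-time problems and to state-space constraints?

(3) For which systems can the enumeration of $V$ be replaced by an efficient search?

# REFERENCES

[Adc.1] Adcock, B., Dexter, N., and Moraga, S., "Optimal Approximation of Infinite-Dimensional Holomorphic Functions," arXiv:2305.18642, 2023.

[Ahm.1] Ahmad Ali, A., Deckelnick, K., and Hinze, M., "Global Minima for Semilinear Optimal Control Problems," arXiv:1503.07086, 2015.

[Alo.1] Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M., "Random Sampling and Approximation of MAX-CSPs," *J. Computer and System Sciences*, vol. 67, 2003.

[Bak.1] Baker, T. E., *Algorithms for Optimal Control of Systems Described by Partial and Ordinary Differential Equations*, Memorandum UCB/ERL M88/45, University of California, Berkeley, 1988.

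[Bak.2] Baker, T. E. and Polak, E., "On the Optimal Control of Systems Described by Evolution Equations," *SIAM J. Control and Optimization*, vol. 32, 1994.

[Bar.1] Bartl, D. and Mendelson, S., "Uniform Mean Estimation via Generic Chaining," arXiv:2502.15116, 2025.

[Bou.1] Boucheron, S., Lugosi, G., and Massart, P., *Concentration Inequalities*, Oxford University Press, 2013.

[Che.1] Chertovskih, R., Pogodaev, N., Staritsyn, M., and Aguiar, A. P., "Exact Cost-Increment Formula for Optimal Control of Semilinear Evolution Equations," arXiv:2603.16383, 2026.

[Coh.1] Cohen, A. and DeVore, R., "Approximation of High-Dimensional Parametric PDEs," *Acta Numerica*, vol. 24, 2015.

[Fri.1] Frieze, A. and Kannan, R., "Quick Approximation to Matrices and Applications," *Combinatorica*, vol. 19, 1999.

[Hal.1] Hale, M. T., Wardi, Y., Jaleel, H., and Egerstedt, M., "Hamiltonian-Based Algorithm for Optimal Control," arXiv:1603.02747, 2016.

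[Hou.1] Houska, B. and Chachuat, B., "Global Optimization in Hilbert Space," *Mathematical Programming*, vol. 173, 2019.

[Kle.1] Klessig, R. and Polak, E., "An Adaptive Precision Gradient Method for Optimal Control," *SIAM J. Control*, vol. 11, 1973.

[Kra.1] Krausz, H. I., "Identification of Nonlinear Systems Using Random Impulse Train Inputs," *Biological Cybernetics*, vol. 19, 1975.

[Las.1] Lasserre, J. B., Henrion, D., Prieur, C., and Trélat, E., "Nonlinear Optimal Control via Occupation Measures and LMI-Relaxations," *SIAM J. Control and Optimization*, vol. 47, 2008.

[Mon.1] Montanari, A. and Richard, E., "A Statistical Model for Tensor PCA," *Advances in Neural Information Processing Systems*, vol. 27, 2014.

[Nem.1] Nemirovsky, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[Pol.1] Polak, E., "On the Use of Consistent Approximations in the Solution of Semi-Infinite Optimization and Optimal Control Problems," *Mathematical Programming*, vol. 62, 1993.

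[Sim.1] Simchowitz, M., El Alaoui, A., and Recht, B., "Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law," *Proc. 50th ACM Symposium on Theory of Computing*, 2018.

[War.1] Warga, J., *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[Wil.1] Williamson, L. J. and Polak, E., "Relaxed Controls and the Convergence of Optimal Control Algorithms," *SIAM J. Control and Optimization*, vol. 14, 1976.
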